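# Extra Outputs Can Make Learning Easier: Tight Rates for Multioutput Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Raman, Subedi and Tewari proved that a multioutput class is learnable exactly when all of its single-output restrictions are. We show that a restriction can nevertheless be polynomially harder than the whole class, even though its loss is one summand of the whole loss. If a class with $K$ outputs has regret $T^a$, the worst-case regret of a restriction is $K^{(1-a)/(2-a)}T^{1/(2-a)}$, up to a logarithmic factor. A polynomial gap occurs even for a fixed sum of two power losses. We also determine how far their two online realizable-to-agnostic conversions can be improved. Under full feedback the optimal exponent is again $1/(2-a)$. Under bandit feedback their bound is already optimal up to an absolute constant.

## 1 Introduction

In multioutput regression with a decomposable loss, a learner predicts $K$ numbers for each instance and pays the sum of $K$ scalar losses. Raman, Subedi and Tewari (2024), henceforth RST, proved that a class $\mathcal F$ of such predictors is learnable exactly when its restrictions $\mathcal F_1,\dots,\mathcal F_K$ to single outputs are.

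One direction preserves the rate in the horizon $T$, since learners for the restrictions can run side by side. For the other direction, RST guess the missing outputs on about $m$ rounds and aggregate over all guesses. If $\mathcal F$ has regret $R(n)$ over $n$ rounds, this gives $\mathcal F_1$ regret of order

$$\frac{T}{m}R(m)+\sqrt{Thm},\tag{1}$$

where $h=K\log(KT)$. The same device gives their realizable-to-agnostic conversions. There (1) holds with $h=\log N$ under full feedback, for a class taking $N$ values, and with $h=N\log N$ under bandit feedback, for $N$ labels. When $R(n)=n^a$, the exponent of $T$ is $(2-a)/(3-2a)$ in all three cases. RST leave the optimal rates open.

One might expect restriction to cost nothing, because the adversary controls the other labels and can fill them with noise. RST use this argument for the Hamming loss, and it also works for the absolute loss. Our main result shows that the cost is polynomial in general, and identifies it.

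**Theorem (Informal).** *Let $0<a<1$. If a multioutput class has regret $T^a$ under a decomposable Lipschitz loss, then each restriction has regret $\tilde O(T^{1/(2-a)})$. This exponent cannot be lowered, even for two outputs and convex losses.*

We settle all three reductions for every concave $R$, up to logarithmic factors. The table shows the case $R(n)=\sqrt n$. Its first row hides logarithms, and the other two rows are tight up to constants.

| Reduction | Bound of RST | Optimal bound |
|---|---|---|
| From $\mathcal F$ to $\mathcal F_1$ (Theorem 5) | $K^{1/4}T^{3/4}$ | $K^{1/3}T^{2/3}$ |
| Realizable to agnostic (Theorem 12) | $(\log N)^{1/4}T^{3/4}$ | $(\log N)^{1/3}T^{2/3}$ |
| Realizable to agnostic bandit (Theorem 13) | $(N\log N)^{1/4}T^{3/4}$ | $(N\log N)^{1/4}T^{3/4}$ |

Our main example forces the adversary to choose. If the extra labels stay near one hypothesis, all other hypotheses fall far behind, and the learner can follow that one. Otherwise a learner that predicts outside the class beats every hypothesis on the extra outputs. This gain pays for a cautious prediction on the first output.

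The bounds of RST are uniform over losses, and the matching examples use losses that depend on $T$. Section 3.2 gives separations in which both the class and the loss are fixed.

### 1.1 Related works

Ben-David et al. (2009) introduced the construction of experts from a realizable learner, and Hopkins et al. (2022) gave a general batch version. Vector contraction inequalities (Maurer, 2016; Foster and Rakhlin, 2019) control a multioutput class through its coordinates, which is the opposite direction to ours. Bartlett et al. (1996) showed that labels encoding the target can make *realizable* regression easy. That mechanism alone fails when the labels are adversarial. We know of no earlier result showing that a restriction can have a larger agnostic regret exponent above $1/2$.

Our upper bounds use covers that approximate a hypothesis from one side only, as in Hanneke et al. (2023). Raman et al. (2023) use such covers for general bounded losses at a single scale, and obtain a bound of the same shape as (1). Ashkezari and Ben-David (2026) chain one-sided covers for the 0-1 loss, using minimax duality (Abernethy et al., 2009). The proof of Lemma 4 follows the same plan for real-valued losses. Learners that keep very small regret to a favored expert, which we need in our examples, appear in Even-Dar et al. (2008) and Sani et al. (2014).

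Under bandit feedback and the 0-1 loss, Littlestone classes with finitely many labels have regret $\tilde O(\sqrt T)$ (Daniely and Helbertal, 2013). Chase et al. (2025) prove a tight lower bound for bandits with expert advice, using an adaptive adversary. Exponents like that of (1) also arise in nonparametric contextual bandits (Foster and Rakhlin, 2020). These results do not give Theorem 13. In the model of RST, the loss is subadditive, only $N$ loss vectors are available, and the learner can test for any one of them by predicting the corresponding label.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. The letters $c,C$ denote positive absolute constants unless stated otherwise, and we do not optimize them. Every loss $\ell:\mathcal Y\times\mathcal Y\to\mathbb R_{\ge0}$ is bounded and vanishes exactly on the diagonal. Its first argument is the prediction. For a distribution in either argument, $\ell$ denotes the expected loss.

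### 2.1 Online Setting

A learner maps the past examples and the current instance $x_t$ to a distribution $w_t$ on $\mathcal Y$. Its regret to $f$ is $\sum_t[\ell(w_t,y_t)-\ell(f(x_t),y_t)]$. Let $V_T(\mathcal F,\ell)$ be the minimax regret to the best $f\in\mathcal F$ over sequences of length $T$ fixed in advance. Define $V_T^{\rm band}(\mathcal F,\ell)$ as the minimax expected regret when the learner observes the loss of its sampled prediction instead of $y_t$.

**Definition 1 (Profile).** A *profile* is a nondecreasing, concave, sublinear function $R:[0,\infty)\to[0,\infty)$ with $0<R(1)\le1$. A class *has regret $R$* if some learner has regret at most $R(n)$ on every sequence of every length $n$. It *has realizable loss $R$* if this holds on sequences labeled by a member of the class.

The ratio $R(m)/m$ is nonincreasing. Hence, for every integer $d\ge1$,

$$\gamma:=R(d)/d\in(0,1]\qquad\text{and}\qquad \gamma\min\{n,d\}\le R(n)\ \text{ for all }n.\tag{2}$$

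Our results involve two rates:

$$\Gamma_R(T,h)=\max_{m\in\mathbb N}\min\Big\{\frac{TR(m)}m,\ hm\Big\},\qquad \Lambda_R(T,h)=\max_{m\in\mathbb N}\min\Big\{\frac{TR(m)}m,\ \sqrt{Thm}\Big\}.$$

The second comes from balancing the terms of (1). For $R(n)=n^a$ and $1\le h\le T$,

$$\Gamma_R(T,h)\asymp h^{\frac{1-a}{2-a}}T^{\frac1{2-a}},\qquad \Lambda_R(T,h)\asymp h^{\frac{1-a}{3-2a}}T^{\frac{2-a}{3-2a}}.$$

Our upper bounds carry the factor

$$L_R(T)=\max_{J\ge 0:\,2^J\le T}\ \sum_{j=0}^J\sqrt{R(2^j)/R(2^J)}.$$

It is always at most $\log_2(2T)$. For $R(n)=n^a$ it is at most the constant $1/(1-2^{-a/2})$.

### 2.2 Two Tools

All of our full-feedback lower bounds use the following form of Assouad's argument.

**Lemma 2 (Rare labels).** *Let $\mu_0$ be a finitely supported distribution on $\mathcal Y$, let $y^*$ lie outside its support, and put $\mu_1=(1-p)\mu_0+p\delta_{y^*}$. Let $e_b(v)=\ell(v,\mu_b)-\inf_u\ell(u,\mu_b)$, and assume $e_0(v)+e_1(v)\ge\Delta$ for all $v$. Suppose there are distinct $x_1,\dots,x_M$ such that every $\sigma\in\{0,1\}^M$ has a $g_\sigma\in\mathcal G$ with $e_{\sigma_i}(g_\sigma(x_i))=0$ for all $i$.*

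*Then every batch learner with $n\le M/(2p)$ examples has expected excess risk at least $\Delta/4$ on some distribution, and*
$$V_T(\mathcal G,\ell)\ge\frac\Delta4\min\Big\{T,\frac M{2p}\Big\}.$$

**Proof.** Draw $\sigma$ uniformly. Generate independent examples by choosing $i$ uniformly and labeling $x_i$ from $\mu_{\sigma_i}$. Fix $i$ and all bits other than $\sigma_i$. If $\sigma_i=1$, the sample omits $(x_i,y^*)$ with probability at least $1-np/M\ge1/2$. Each such sample is at least as likely when $\sigma_i=0$. So the expected excess loss at $x_i$, averaged over $\sigma_i$, is at least $\Delta/4$. Averaging over $i$ proves the batch claim.

Online, this bound applies in every round $t$ with $t-1\le M/(2p)$. Later rounds contribute nonnegative expected regret, because $g_\sigma$ is Bayes optimal. ∎

For the upper bounds, define the *deficit* of a distribution $w$ against a prediction $u$ by

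$$D(w,u)=\sup_y\,[\ell(w,y)-\ell(u,y)].$$

Taking $y=u$ shows that $D\ge0$.

**Definition 3 (Guide).** Let $\mathcal G=\{g_f:f\in\mathcal F\}$, and attach to each $f$ a tag function $\tau_f:\mathcal X\to[N]$. A *guide* maps a finite sequence of tagged instances and a new instance to a distribution on $\mathcal Y$. Its *cost at length $m$* is the supremum, over $f$ and $x_1,\dots,x_m$, of $\sum_{i\le m}D(w_i,g_f(x_i))$. Here $w_i$ is its output at $x_i$ after seeing $(x_j,\tau_f(x_j))_{j<i}$.

**Lemma 4.** *Let $R$ be a profile and $h\ge\max\{1,\log_2N\}$. If some guide has cost at most $2R(m)$ at every length $m\le T$, then $V_T(\mathcal G,\ell)\le C\,L_R(T)\,\Gamma_R(T,h)$, provided $\ell\le1$.*

The proof is in Appendix A.

## 3 Regret of Single-Output Restrictions

Let $\mathcal Y=[0,1]^K$ and $\ell(v,y)=\sum_k\ell_k(v^k,y^k)$. Call $\ell$ *admissible* if each loss $\ell_k$ is 1-Lipschitz in both arguments. Call it *standard* if, in addition, $\ell_k(v,y)=\psi_k(|v-y|)$ with $\psi_k$ increasing. Standard losses satisfy Assumptions 1 and 2 of RST, whose Section 4.4.1 gives the bound (1) for them.

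### 3.1 Characterizing the Worst-Case Rate for Decomposable Losses

**Theorem 5.** *Let $K\ge2$, $T\ge1$, and let $R$ be a profile.*

1. *There are a convex standard loss and a finite class $\mathcal F$ with regret $R$ such that $V_T(\mathcal F_1,\ell_1)\ge c\,\Gamma_R(T,K)$.*
2. *For every admissible loss and every class $\mathcal F$ with regret $R$,*
$$V_T(\mathcal F_1,\ell_1)\le C\,L_R(T)\,\Gamma_R\Big(T,\ K\log_2\frac{4KT}{R(1)}\Big).$$

The first part rests on the following example.

**Proposition 6.** *For all $K\ge2$, $d\ge1$ and $\gamma\in(0,1]$, there are a convex standard loss and a finite class $\mathcal F$ such that $\mathcal F$ has regret $\gamma\min\{n,d\}$, while for every $T$,*
$$V_T(\mathcal F_1,\ell_1)\ge c\min\{\gamma T,\ dK\}.$$

Thus the whole class never incurs regret above $\gamma d$, while its first output alone incurs regret of order $dK$. For $K=2$ the class is $\{x\mapsto(\sigma(x)/2,\sigma(x)):\sigma\in\{0,1\}^{[d]}\}$, so the helpful output is simply twice the hard one.

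Every output will use a multiple of the convex function

$$\psi(r)=2\eta r+(r-\tfrac12)_+,\qquad 0<\eta\le\eta_0:=e^{-50}.$$

The next lemma formalizes the choice forced on the adversary in one extra output. The quantity $Q_b$ is a lead over the constant prediction $b$ that the learner never gives back.

**Lemma 7.** *For labels in $[0,1]$ and the loss $\psi(|v-z|)$, there is a learner that maintains nondecreasing quantities $Q_0,Q_1$, starting at zero, with the following properties. After any $t$ rounds and for both $b\in\{0,1\}$,*

*(a) its regret to the constant $b$ is at most $200\eta-Q_b(t)$;*

*(b) $Q_b(t)/\eta+32\,Q_{1-b}(t)\ge t/10$.*

**Proof.** For a label $z$, let $\lambda_b=\psi(|z-b|)-\psi(|z-\frac12|)$. With $r=|z-b|$, this equals $\eta(4r-1)$ for $r\le\frac12$ and $\eta+r-\frac12$ for $r\ge\frac12$. Therefore

$$-\eta\le\lambda_b\le1,\qquad\text{and}\qquad\lambda_b<\eta/2\ \Longrightarrow\ \lambda_{1-b}>\eta+1/8.\tag{3}$$

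The learner keeps budgets $W_0,W_1$, both initially $200\eta$. Put $\chi(g)=g-g_+/2$. Each round proceeds as follows.

1. If $W_b<2\eta$ for some $b$, predict $\frac12$ with probability $W_b/(2\eta)$ and $b$ otherwise. If there is no such $b$, predict $\frac12$.
2. For each $b$, let $g_b$ be the loss of $b$ minus the learner's expected loss. Add $(g_b)_+/2$ to $Q_b$ and $\chi(g_b)$ to $W_b$.

The regret to $b$ equals $200\eta-W_b-Q_b$, and we always have $W_b\le200\eta+Q_b$.

Define the concave function $U(x)=x$ for $x\ge2$ and $U(x)=2+2\ln(x/2)$ for $0<x\le2$. Let

$$\Psi_b=U(W_b/\eta)+32W_{1-b},$$

whose initial value is $\Psi^0=200+6400\eta$. We prove by induction that after $t$ rounds,

$$W_b>0\quad\text{and}\quad\Psi_b\ge\Psi^0+t/10\qquad(b=0,1).\tag{4}$$

Positivity gives (a). The second inequality gives (b), because $U(x)\le x$.

We will use the following inequality, valid for $x>0$, $\xi\ge-1$ and $\epsilon=\min\{1,x/2\}$:

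$$U(x+\epsilon\xi)-U(x)\ge2\ln(1+\xi/2).\tag{5}$$

For $x\le2$, it holds because $U\ge2+2\ln(\cdot/2)$ everywhere, with equality at $x$. For $x\ge2$, the left side is at least $U(2+\xi)-U(2)$, which reduces to the case $x=2$.

Assume (4). If $W_{1-b}<2\eta$, the bound on $\Psi_{1-b}$ gives

$$32W_b\ge\Psi^0+t/10-2,\tag{6}$$

so $W_b\ge6$. In particular, step 1 is unambiguous. Now fix $b$ and consider the next round. In both cases below $W_b$ loses at most half its value, so both budgets stay positive.

*Case 1: $W_{1-b}<2\eta$.* Here $W_b\ge6$ and $|g_b|\le1$, so the new budget is at least $W_b/2$. By (6), the new value of $\Psi_b$ is at least
$$\frac{\Psi^0+t/10-2}{64\eta}\ge\Psi^0+\frac{t+1}{10}.$$

*Case 2: $W_{1-b}\ge2\eta$.* The learner predicts $\frac12$ with probability $\epsilon=\min\{1,W_b/(2\eta)\}$ and $b$ otherwise. Thus $g_b=\epsilon\lambda_b\ge-W_b/2$ and $g_{1-b}\ge\lambda_{1-b}-(\lambda_b)_+$. By (5), the increase in $\Psi_b$ is at least

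$$2\ln\Big(1+\frac{\chi(\lambda_b)}{2\eta}\Big)+32\,\chi\big(\lambda_{1-b}-(\lambda_b)_+\big).$$

If $\lambda_b<\eta/2$, then (3) bounds this below by $-2\ln2+2>1/10$. Otherwise $\lambda_{1-b}-\lambda_b\ge-3\lambda_b$, and the increase is at least
$$2\ln\big(1+\lambda_b/(4\eta)\big)-96\lambda_b.$$
This expression is concave in $\lambda_b\in[\eta/2,1]$. It exceeds $1/10$ at both endpoints because $\eta\le e^{-50}$. The induction is complete. ∎

**Proof (of Proposition 6).** Put $\eta=\eta_0\gamma$, $k=K-1$ and $r=\max\{1,\lfloor k/8\rfloor\}\ge K/32$.

Choose a code $\mathrm{enc}:\{0,1\}^r\to\{0,1\}^k$ with pairwise Hamming distances at least $k/4$. For $r=1$, use repetition. Otherwise choose the codewords greedily. This is possible because a ball of radius $k/4$ has uniform measure at most $e^{-k/8}$.

Let $\mathcal X=[d]\times[r]$. For $\sigma_1,\dots,\sigma_d\in\{0,1\}^r$, define

$$f_\sigma(i,j)=\big(\sigma_{ij}/2,\ \mathrm{enc}(\sigma_i)\big),$$

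and let $\mathcal F$ consist of all these functions. Set $\psi_1=\kappa\psi$ with $\kappa=1/5280$, and $\psi_2=\dots=\psi_K=\psi/(2k)$. This loss is convex and standard.

**Part 1: The whole class is easy.** We treat each block $\{i\}\times[r]$ separately and count time within the block. Run Lemma 7 on each extra output $l\in[k]$, with leads $Q_{l,0},Q_{l,1}$. For $s\in\{0,1\}^r$, put

$$Q_s=\frac1{2k}\sum_{l=1}^kQ_{l,\mathrm{enc}(s)_l}.$$

The regret to $s$ on the extra outputs is at most $100\eta-Q_s$. Summing (b) over the positions where two codewords differ gives

$$Q_s(t)/\eta+32\,Q_{s'}(t)\ge t/80\qquad(s\ne s').$$

Call $s$ the *leader* at time $t$ if $Q_s(t)<\eta t/160$. Every other $s'$ then has $Q_{s'}(t)\ge t/5120$, so the leader is unique. There is no leader at time $0$. In round $t+1$, at instance $(i,j)$, predict $s_j/2$ on the first output if $s$ is the leader at time $t$. If there is no leader, predict $\frac12$.

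Fix $s$ and consider its first-output regret after $n$ rounds.

- Rounds led by $s$ contribute zero.
- Each round without a leader contributes at most $\kappa\eta$. If the last one is round $t+1$, their total is at most $\kappa\eta(t+1)\le\kappa\eta+160\kappa Q_s(n)$.
- Each round with another leader contributes at most $\kappa$. If the last one is round $t+1$, there are at most $t$ of them, and their total is at most $5120\kappa Q_s(n)$.

The sum is at most $\eta+Q_s(n)$. Adding the extra outputs, each visited block has regret at most $101\eta\le\gamma$. At most $\min\{n,d\}$ blocks are visited in $n$ rounds.

**Part 2: The restriction is hard.** We have $\mathcal F_1=\{0,\frac12\}^{\mathcal X}$. Apply Lemma 2 with $\mu_0=\delta_0$, $y^*=1$ and $p=4\eta$.

Under $\mu_0$ the best prediction is $0$, and $e_0(v)\ge2\kappa\eta v$. The function $(1-p)\psi(v)+p\psi(1-v)$ has slope $2\eta(1-2p)-p\le-2\eta$ on $[0,\frac12]$ and positive slope on $[\frac12,1]$. So under $\mu_1$ the best prediction is $\frac12$, and $e_1(v)\ge2\kappa\eta(\frac12-v)_+$. We may therefore take $\Delta=\kappa\eta$ and $M=dr$, which gives

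$$V_T(\mathcal F_1,\ell_1)\ge\frac{\kappa\eta}4\min\Big\{T,\frac{dr}{8\eta}\Big\}\ge c\min\{\gamma T,dK\}.\qquad∎$$

For the upper bound in Theorem 5, we change what the multioutput learner is shown. RST give it the observed first label. We give it the label that is worst for its own prediction, which turns it into a guide.

**Proof (of Theorem 5).**

**Part 1: Lower bound.** Let $d$ attain the maximum in $\Gamma_R(T,K)$. Apply Proposition 6 with $\gamma=R(d)/d$, and use (2).

**Part 2: Upper bound.** Let $\mathcal A$ have regret $R$ for $\mathcal F$, and put $\alpha=R(1)/(2KT)$. Let the tag $\tau_f(x)$ be $f(x)$ rounded down coordinatewise to multiples of $\alpha$. There are at most $(2/\alpha)^K$ tags.

At $x_i$, the guide outputs the first marginal $w_i$ of the prediction of $\mathcal A$. On receiving the tag $u$, it chooses $y_i\in[0,1]$ maximizing $\ell_1(w_i,y)-\ell_1(u^1,y)$. It then gives $\mathcal A$ the label $(y_i,u^2,\dots,u^K)$.

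If $u=\tau_f(x_i)$, the loss of $f$ on this label is at most $\ell_1(u^1,y_i)+K\alpha$. The loss of $\mathcal A$ is at least $\ell_1(w_i,y_i)$. With deficits computed for $\ell_1$, the regret of $\mathcal A$ to $f$ in this round is therefore at least

$$D(w_i,u^1)-K\alpha\ge D(w_i,f_1(x_i))-2K\alpha.$$

The simulated sequence is determined by $f$ and the instances, so the guarantee of $\mathcal A$ applies to it. At length $m\le T$ the guide has cost at most $R(m)+2K\alpha m\le2R(m)$. Lemma 4 completes the proof. ∎

The example also limits the batch reduction of RST (Section 3.2.1), which multiplies the sample size by $\tilde O(K/\varepsilon^2)$.

**Corollary 8.** *For $K\ge2$, $d\ge1$ and $0<\varepsilon\le c$, there are a convex standard loss and a class $\mathcal F$ for which $O(d)$ examples suffice to reach expected excess risk $\varepsilon$, while $\mathcal F_1$ requires $\Omega(dK/\varepsilon)$ examples.*

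**Proof.** Use Proposition 6 with $\gamma=8\varepsilon/(\kappa\eta_0)$. Averaging the online predictors learns $\mathcal F$ from $n$ examples with expected excess risk at most $\gamma d/n$. By Lemma 2, every learner for $\mathcal F_1$ has worst-case expected excess risk at least $\kappa\eta/4=2\varepsilon$ when $n\le dr/(8\eta)$. ∎

### 3.2 Separations for a Fixed Loss

One class and one admissible loss attain the exponent of Theorem 5 at all horizons.

**Theorem 9.** *For every $a\in(0,1)$, there are a symmetric admissible loss and a two-output class $\mathcal F$ with regret $n^a$ such that $V_T(\mathcal F_1,\ell_1)=T^{1/(2-a)+o(1)}$.*

**Proof.** For $i\ge1$, let $(\mathcal F^{(i)},\ell^{(i)})$ come from Proposition 6 with $K=2$, $d_i=2^i$ and $\gamma_i=d_i^{a-1}$. Let $I_i=[\frac1{i+1},\frac1i]$ have length $\omega_i$. Let $\pi_i$ be the projection onto $I_i$ followed by the increasing affine bijection onto $[0,1]$. Define

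$$\ell_k(v,y)=\sum_i\omega_i\,\ell^{(i)}_k\big(\pi_i(v),\pi_i(y)\big).$$

This loss is admissible because $\sum_i\omega_i|\pi_i(v)-\pi_i(v')|=|v-v'|$.

Take the disjoint union of the instance spaces. Let $\mathcal F$ contain every function that, on each part $i$, takes values in $I_i^2$ and is mapped by $\pi_i$ into $\mathcal F^{(i)}$. For predictions in $I_i^2$, only term $i$ of the loss depends on the prediction. Running the learners separately gives regret at most $\sum_i\omega_i\gamma_i\min\{n,d_i\}\le n^a$.

For the lower bound, use only instances from part $i$ and labels in $I_i$. Projecting a prediction onto $I_i$ leaves term $i$ unchanged and makes all other terms zero. Hence $V_T(\mathcal F_1,\ell_1)\ge c\,\omega_i\min\{Td_i^{a-1},d_i\}$. Choosing $d_i\asymp T^{1/(2-a)}$ gives $\Omega(T^{1/(2-a)}/\log^2T)$. Theorem 5 supplies the upper bound. ∎

The loss in Theorem 9 is not a function of $|v-y|$. A polynomial gap also occurs for ordinary power losses, which are standard after rescaling.

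**Theorem 10.** *Let $q>1$ and $1<\theta<2q/(q+1)$, and let $\ell(v,y)=|v^1-y^1|^q+|v^2-y^2|^\theta$. Put*
$$a^*=\frac{4q-\theta}{6q+\theta(q-1)}>\frac12.$$
*For every $a'<a^*$ there is a class $\mathcal F$ with $V_T(\mathcal F,\ell)=O(\sqrt T)$ and $V_T(\mathcal F_1,\ell_1)=\Omega(T^{a'})$.*

The proof is in Appendix B.

**Remark.** Taking $q=2$ shows that the hard output can carry the squared loss. The exponent $a^*$ tends to $4/7$ as $q\to\infty$ and $\theta\to1$.

## 4 Realizable-to-Agnostic Conversions

Call a loss *subadditive* if it takes values in $[0,1]$ and $\ell(u,y)\le\ell(u,v)+\ell(v,y)$ for all $u,v,y$. This is the condition of RST with both the subadditivity constant and the loss bound equal to one. It does not require symmetry. Both of our lower bounds use the following construction.

**Lemma 11 (Layered losses).** *Let $\mathcal Y$ be the disjoint union of $\{\star\}$, $\mathcal U$ and $\mathcal Z$, and let $0<\eta\le1$. Set $\ell(\star,u)=\eta$ for $u\in\mathcal U$. For $u\in\mathcal U$ and $z\in\mathcal Z$, choose values $\ell(u,z),\ell(\star,z)\in(0,1]$ with $\ell(\star,z)\le\eta+\ell(u,z)$. Set the diagonal values to $0$ and all remaining values to $1$. Then $\ell$ is subadditive.*

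**Proof.** A violating triple $(u,v,y)$ needs $u\ne v$, $v\ne y$ and $\ell(u,v)+\ell(v,y)<1$. This forces $u=\star$, $v\in\mathcal U$ and $y\in\mathcal Z$, and for such triples the inequality was assumed. ∎

### 4.1 Characterizing the Rate under Full Feedback

**Theorem 12.** *Let $N\ge4$, $T\ge1$, and let $R$ be a profile. Consider all subadditive losses and all classes that take at most $N$ values and have realizable loss $R$. Over these pairs,*
$$c\,\Gamma_R(T,\log_2N)\le\sup V_T(\mathcal F,\ell)\le C\,L_R(T)\,\Gamma_R(T,\log_2N).$$

**Proof.**

**Part 1: Lower bound.** Let $d$ attain the maximum in $\Gamma_R(T,\log_2N)$. Put $\gamma=R(d)/d$, $\eta=\gamma/8$ and $r=\lfloor\log_2N\rfloor-1$. Take $\mathcal U=\{0,1\}^r\times\{0,1\}$ and $\mathcal Z=\{z_0,z_1,z_2\}$ in Lemma 11. On $(z_0,z_1,z_2)$, a prediction $(s,0)$ has losses $(\frac18,\frac18,1)$. The predictions $(s,1)$ and $\star$ have loss $\frac18+\eta$ on all three.

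On $[d]\times[r]$, let $\mathcal F$ consist of the functions $f_\sigma(i,j)=(\sigma_i,\sigma_{ij})$ with $\sigma_i\in\{0,1\}^r$. A realizable learner predicts $\star$ on its first visit to each block and then knows the whole block. Its loss is at most $\eta\min\{n,d\}\le R(n)$.

Apply Lemma 2 with $\mu_0$ uniform on $\{z_0,z_1\}$, $y^*=z_2$ and $p=4\eta$. A prediction $(s,0)$ has risk $\frac18$ under $\mu_0$ and $\frac18+\frac72\eta$ under $\mu_1$. The predictions $(s,1)$ and $\star$ have risk $\frac18+\eta$ under both. Predictions in $\mathcal Z$ have risk at least $\frac12$. So the lemma applies with $\Delta=\eta$ and $M=dr$, and gives $V_T\ge c\min\{\gamma T,d\log_2N\}$.

**Part 2: Upper bound.** Subadditivity gives $D(w,u)\le\ell(w,u)$. The realizable learner is therefore a guide of cost at most $R(m)$ for the tags $\tau_f=f$. Apply Lemma 4. ∎

### 4.2 Optimality under Bandit Feedback

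RST (Section 4.3) prove the following. If $|\mathcal Y|=N$, the loss is subadditive, and $\mathcal F$ has realizable loss $R$ under full feedback, then for all real $1<m<T$,

$$V_T^{\rm band}(\mathcal F,\ell)\le\frac TmR(m)+e\sqrt{2TmN\ln N}.\tag{7}$$

This bound cannot be improved in $T$, $N$ or $R$.

**Theorem 13.** *Let $N\ge27$, $T\ge1$, and let $R$ be a profile. Over all subadditive losses on $N$ labels and all classes with realizable loss $R$,*
$$c\,\Lambda_R(T,N\ln N)\le\sup V_T^{\rm band}(\mathcal F,\ell)\le C\,\Lambda_R(T,N\ln N).$$

The lower bound uses linear functions over a finite field. Each informative realizable example reveals a whole field element, whereas a bandit learner rarely makes an informative prediction.

**Proof.**

**Part 1: Upper bound.** Put $h=N\ln N$ and $\Lambda=\Lambda_R(T,h)$. Let $m$ be the least positive integer with $TR(m)/m\le\sqrt{Thm}$. Then $m\le T$. If $m=1$, the realizable learner run without updates has regret at most $TR(1)\le\Lambda$, by subadditivity. Otherwise both $TR(m)/m$ and $\sqrt{Th(m-1)}$ are at most $\Lambda$. The claim then follows from (7), extended to $m=T$ by continuity.

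**Part 2: The construction.** Let $d$ attain the maximum in $\Lambda$, and put $\gamma=R(d)/d$. Let $k$ be the largest power of two with $3k+3\le N$, so that $k\ge\max\{8,N/7\}$. Set

$$\eta=\min\Big\{\frac\gamma4,\ \sqrt{\frac{dk\ln k}{6T}}\Big\}.$$

Let $\mathcal U=\mathbb F_k$, and let $\Phi$ be the set of the $2k$ maps $\mathbb F_k\to\{0,1\}$ that are affine over $\mathbb F_2$. Let $\mathcal Z$ consist of $z_0,z_1$, the members of $\Phi$, and enough unused labels to make $|\mathcal Y|=N$. In Lemma 11 take

$$\ell(u,z_i)=\frac{1+i}{16},\quad\ell(u,\phi)=\frac{1+\phi(u)}{16},\quad\ell(\star,z_i)=\frac{1+i}{16}+\eta,\quad\ell(\star,\phi)=\frac1{16}+\eta,$$

with loss $1$ on the unused labels.

The instances are pairs $x=(x',x'')\in\mathbb F_k^{4d}\times\mathbb F_k$. The class consists of the $k^{4d}$ functions $x\mapsto\langle v,x'\rangle+x''$. A realizable learner knows the label whenever $x'$ lies in the span of its predecessors, and otherwise predicts $\star$. Its loss is at most $\eta\min\{n,4d\}\le R(n)$.

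For each $f\in\mathcal F$, define an environment $P_f$ with independent rounds. The instance $x$ is uniform. With probability $1-\eta$, the label is uniform on $\{z_0,z_1\}$. Otherwise it is uniform on $\{\phi\in\Phi:\phi(f(x))=0\}$. The reference environment $P_0$ uses all of $\Phi$ in the last step.

Call the prediction $f(x_t)$ a *hit*. Under $P_f$, every other prediction has expected regret to $f$ at least $\eta/32$. A prediction in $\mathcal Z$ has expected regret at least $1/4$.

The law of the observed loss differs between $P_f$ and $P_0$ in only two cases.

- For a hit, the larger loss value has probability $(1-\eta)/2$ instead of $1/2$. The KL divergence is at most $\eta^2$.
- For a prediction in $\Phi$, loss zero has probability $0$ or $\eta/k$ instead of $\eta/(2k)$. The KL divergence is at most $\eta/k$.

Both estimates follow from $\mathrm{KL}\le\chi^2$.

**Part 3: Hits are rare.** Fix a learner. Let $L_{f,t}$ be the likelihood ratio of its first $t$ rounds under $P_f$ and $P_0$. Let $t_f$ be the first time that $L_{f,t}\ge k^{2d}$. The maximal inequality for nonnegative martingales gives $P_0(t_f\le T)\le k^{-2d}$.

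Fix a round $t$, and set

$$\omega_f=k^{-4d}L_{f,t-1}\mathbf 1\{t\le t_f\},\qquad S=\sum_f\omega_f,\qquad S_u=\sum_f\omega_f\mathbf 1\{f(x_t)=u\}.$$

The weights are determined by the past, and they satisfy $\omega_f\le k^{-2d}$ and $\mathbb E_0S\le1$. The values $f(x_t)$ are uniform and pairwise independent. So, given the past, $S_u$ has mean $S/k$ and variance at most $k^{-1}\sum_f\omega_f^2\le k^{-2d-1}S$. Bounding the largest deviation by the Euclidean norm of all $k$ deviations gives

$$\mathbb E_0\max_uS_u\le\mathbb E_0\big[S/k+k^{-d}\sqrt S\big]\le2/k.$$

Let $\bar P$ be the law obtained by drawing $f$ uniformly and running $P_f$. A change of measure now yields

$$\bar P(t\le t_f\text{ and round }t\text{ is a hit})=\mathbb E_0S_{\hat y_t}\le2/k,\tag{8}$$

where $\hat y_t$ is the learner's prediction.

**Part 4: The regret.** Let $\rho$ be the expected regret to $f$ under $\bar P$, and suppose that $\rho<\eta T/96$. The expected number of predictions in $\mathcal Z$ is at most $4\rho$. Let $\mathrm{KL}_f$ be the divergence from $P_f$ to $P_0$ of the transcript stopped at $\min\{t_f,T\}$. By the chain rule and (8), its average over $f$ is at most

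$$\frac{2\eta^2T}k+\frac{4\rho\eta}k\le\frac{3\eta^2T}k\le\frac{d\ln k}2.$$

Data processing for the event $\{t_f\le T\}$ gives $P_f(t_f\le T)\cdot2d\ln k\le\mathrm{KL}_f+\ln2$. Hence $\bar P(t_f\le T)\le\frac14+\frac16$.

Together with (8), this bounds the expected number of hits by $T(2/k+5/12)\le2T/3$. Therefore $\rho\ge(T/3)(\eta/32)$, a contradiction. We conclude that $V_T^{\rm band}\ge\eta T/96\ge c\Lambda$. ∎

**Remark.** Take $N=32$ and $R(n)=\min\{n,1\}$. For every $T$, some multilabel problem with five binary outputs has total realizable loss at most one and bandit regret $\Omega(T^{2/3})$. By Theorem 12, its full-feedback regret is $O(\sqrt T\log T)$.

## 5 Discussion

The three online reductions of RST share the bound (1). Under full feedback, its second term can be replaced by $hm$, up to logarithms, and the resulting rate is optimal. Under bandit feedback the bound cannot be improved. In particular, the equivalence between a class and its restrictions does not extend from learnability to regret exponents.

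Two gaps remain. For a fixed standard loss and a fixed class with regret $O(\sqrt T)$, the supremum of the possible exponents of a restriction lies between $4/7$ and $2/3$. In the batch setting, the factor lost by restriction lies between $K/\varepsilon$ and $\tilde O(K/\varepsilon^2)$. Also, our upper bounds use minimax duality and do not give efficient algorithms.

## References

- J. Abernethy, A. Agarwal, P. Bartlett and A. Rakhlin. A stochastic view of optimal regret through minimax duality. *COLT*, 2009.
- S. Ashkezari and S. Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.
- P. Bartlett, P. Long and R. Williamson. Fat-shattering and the learnability of real-valued functions. *JCSS*, 1996.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
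- Z. Chase, S. Ito and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.
- A. Daniely and T. Helbertal. The price of bandit information in multiclass online classification. *COLT*, 2013.
- E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
- D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv preprint, 2019.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- S. Hanneke, S. Moran, V. Raman, U. Subedi and A. Tewari. Multiclass online learning and uniform convergence. *COLT*, 2023.
- M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Realizable learning is all you need. *COLT*, 2022.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
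- V. Raman, U. Subedi and A. Tewari. A combinatorial characterization of supervised online learnability. arXiv:2307.03816, 2023.
- V. Raman, U. Subedi and A. Tewari. A characterization of multioutput learnability. *JMLR* 25, 2024. arXiv:2301.02729.
- A. Sani, G. Neu and A. Lazaric. Exploiting easy data in online optimization. *NeurIPS*, 2014.

## Appendix A. Proof of Lemma 4

We approximate the comparator at dyadic scales. A small deficit does not make an approximation close to the comparator, since the approximation may be much better. We therefore stop the chain at the first scale that beats the comparator.

**Step 1: Duality.** Let $A(x_{1:t})$ be the finite set of outputs of the guide at $x_t$, over all subsequences of $x_{<t}$ and all ways of tagging them. Restrict the learner to mixtures over these sets.

The resulting strategies form a product of simplices, which is compact. The regret on each triple $(x_{1:T},y_{1:T},f)$ is continuous and affine in the strategy. By the minimax theorem on finite sets of triples and the finite intersection property, it suffices to bound the optimal expected regret against each known, finitely supported distribution of triples.

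Fix such a distribution. A bar will denote averaging a function of the label over the conditional law of $y_t$ given $(x_{\le t},y_{<t})$, with the function held fixed. The learner plays the $w\in A(x_{1:t})$ that minimizes the conditional expected loss $\bar\ell_t(w)$.

**Step 2: Approximations.** Put $m_j=2^j$ and $E_j=4TR(m_j)/m_j$, so that $E_{j-1}\le2E_j$. Let $J$ be the largest $j\ge0$ with $hm_j\le TR(m_j)/m_j$, or $0$ if there is none. Then $m_J\le T$.

For each $j\le J$, divide $[T]$ into $m_j$ nonempty consecutive blocks of length at most $2T/m_j$. Select one time independently and uniformly from each block. Let $w_{j,t}$ be the guide's output at $x_t$ after seeing the selected instances of the *earlier* blocks, tagged by $f$.

The outputs within a block do not depend on the time selected in that block. At the selected times, they are exactly the outputs of the guide on a sequence of length $m_j$. Since $D\ge0$, it follows that

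$$\mathbb E\sum_tD(w_{j,t},g_f(x_t))\le\frac{2T}{m_j}\cdot2R(m_j)=E_j.\tag{9}$$

For each $j$, fix a selection for which (9) holds. Note that $w_{0,t}$ uses no tags.

**Step 3: A deviation inequality.** Consider at most $e^H$ sequences of functions $\mathcal Y\to[-1,1]$ whose $t$-th terms are determined by $(x_{\le t},y_{<t})$. Choose one sequence, possibly depending on the whole triple, and let $X_t$ be its $t$-th function evaluated at $y_t$. We claim that for $0<\lambda\le1$,

$$\mathbb E\sum_t(\bar X_t-X_t)\le\lambda\,\mathbb E\sum_t|X_t|+3H/\lambda.\tag{10}$$

For a fixed sequence with values $Z_t\in[0,1]$ and any real $s$, the variable $\exp\sum_t(sZ_t-(e^s-1)\bar Z_t)$ has expectation at most one. Summing over the candidates and using Jensen's inequality, the chosen sequence satisfies

$$\mathbb E\sum_t\big(sZ_t-(e^s-1)\bar Z_t\big)\le H.$$

Take $Z=X_+$ and $s=-\lambda$. Since $1-e^{-\lambda}\ge\lambda/(1+\lambda)$, we get $\mathbb E\sum\bar Z_t\le(1+\lambda)\mathbb E\sum Z_t+2H/\lambda$.

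Next take $Z=X_-$ and $s=\lambda$. Since $1-\lambda\le\lambda/(e^\lambda-1)\le1$, we get $\mathbb E\sum\bar Z_t\ge(1-\lambda)\mathbb E\sum Z_t-H/\lambda$. Subtracting proves (10).

**Step 4: The stopped chain.** Let

$$\rho_j=\mathbb E\sum_t\big[\ell(w_{j,t},y_t)-\ell(g_f(x_t),y_t)\big].$$

By (9), the positive parts of these summands have expected sum at most $E_j$. Their absolute values therefore have expected sum at most $2E_j-\rho_j$. Let $j^*$ be the first $j\le J$ with $\rho_j\le0$, or $J$ if there is none. This index is not random.

For $1\le j\le j^*$, put $X_{j,t}=\ell(w_{j,t},y_t)-\ell(w_{j-1,t},y_t)$. Since $\rho_{j-1}>0$,

$$\mathbb E\sum_t|X_{j,t}|\le6E_j+(\rho_j)_-.$$

The sequence $X_j$ is specified by at most $2m_j$ tags. Apply (10) with $H=2hm_j$ and $\lambda=\sqrt{hm_j/E_j}\le1$ to obtain

$$\mathbb E\sum_t(\bar X_{j,t}-X_{j,t})\le24\sqrt{ThR(m_j)}+(\rho_j)_-.$$

The last term vanishes unless $j=j^*$.

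Because $w_{j^*,t}\in A(x_{1:t})$, the learner's expected loss is at most $\mathbb E\sum_t\bar\ell_t(w_{j^*,t})$. Because $w_{0,t}$ uses no tags, $\mathbb E\bar\ell_t(w_{0,t})=\mathbb E\ell(w_{0,t},y_t)$. Telescoping bounds the expected regret by

$$\rho_{j^*}+(\rho_{j^*})_-+24\sum_{j=1}^J\sqrt{ThR(m_j)}\ \le\ E_J+24\sum_{j=1}^J\sqrt{ThR(m_j)}.$$

Write $\Gamma=\Gamma_R(T,h)$. The inequality defining $J$ fails at $J+1$, so $TR(2m_J)/(2m_J)\le\Gamma$, and hence $TR(m_J)/m_J\le2\Gamma$. If $J\ge1$, we also have $hm_J\le\Gamma$, so $ThR(m_J)\le2\Gamma^2$. The regret is thus at most $(8+24\sqrt2\,L_R(T))\,\Gamma$. ∎

## Appendix B. Proof of Theorem 10

Constants in this appendix may depend on $q$, $\theta$ and $a'$. First consider one instance with two hypotheses, the *risky* one $(0,0)$ and the *safe* one $(\beta,\zeta)$, where $0<\beta,\zeta\le\frac12$.

**Step 1: The second output.** There are $\nu\in(\frac12,1)$ and $c_\theta>0$ such that

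$$z^\theta+|z-1|^\theta-2|z-\nu|^\theta\ge2c_\theta\qquad(z\ge0).$$

On $[0,2]$, this follows for $\nu$ near $\frac12$ from strict convexity and compactness. For $z\ge2$, the left side is at least $2(z-\frac12)^\theta-2(z-\nu)^\theta\ge2\nu-1$.

Put $s=c_\theta\zeta^\theta$. By scaling, over any $n$ rounds at least one of the predictions $0,\zeta$ loses at least $sn$ more than $\nu\zeta$. Choose such a prediction and call its hypothesis *behind*.

The losses of the three predictions $0,\nu\zeta,\zeta$ differ by at most $2\zeta$ in each round. Exponential weights with a decreasing learning rate therefore has regret at most $C\zeta\sqrt n$ to each of them, for all $n$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.3). Its regret to the hypothesis that is behind is at most $C\zeta\sqrt n-sn$.

**Step 2: The first output.** Put $A=\beta^q$ and $B=q\beta$. The risky loss minus the safe loss is $\xi=y^q-|y-\beta|^q\in[-A,B]$. We use two rules.

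The *safe rule* always predicts $\beta$. Over $n$ rounds its regret is zero to the safe hypothesis and at most $An$ to the risky one.

The *risky rule* starts with $W=A$. It predicts $\beta$ with probability $\epsilon=\min\{1,W/(2B)\}$ and $0$ otherwise, and then adds $\epsilon\xi$ to $W$. The budget $W$ stays positive, so the regret to the risky hypothesis is at most $A$.

To bound its regret to the safe hypothesis, consider the potential $\ln\min\{W,3B\}$. When $W<2B$, the round has regret at most $\xi_+$, and the potential changes by $\ln(1+\xi/(2B))\ge\xi_+/(4B)-A/B$. Otherwise the round has zero regret, and the potential changes by at least $-A/B$. The total increase is at most $\ln(3B/A)$. So the regret to the safe hypothesis is at most $4B\ln(3B/A)+4An$.

**Step 3: Combining the outputs.** Assume $A\le s/16$. Use epochs of lengths $n_j=2^jn_0$, where $n_0=\lceil8B\ln(3B/A)/s\rceil$, and restart both output learners in each epoch.

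Use the safe rule in epoch $0$. In epoch $j+1$, use the safe rule if the risky hypothesis was behind in epoch $j$, and the risky rule otherwise. The first-output regret in epoch $j+1$ to the hypothesis that was behind is at most

$$4B\ln(3B/A)+8An_j\le sn_j.$$

This is cancelled by the term $-sn_j$ from Step 1 for epoch $j$. The first-output regret to the other hypothesis is at most $A$. Epoch $0$ costs at most $A\min\{n,n_0\}$. Summing over the epochs, the total regret after any $n$ rounds is at most

$$C(\zeta+A\sqrt{n_0})\sqrt n.\tag{11}$$

**Step 4: The class.** Choose $u$ and $b$ with

$$\frac12<u<\frac q{\theta(q+1)},\qquad b>\frac{1+\theta u}{2q+1}.$$

These conditions imply $qb>\theta u>\frac12$. For every sufficiently large power of two $d$, create $d$ instances with $\zeta=d^{-u}$ and $\beta=d^{-b}$. Then $A\le s/16$. Let $\mathcal F$ contain every choice of risky or safe at every instance.

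Run Step 3 separately at each instance. By (11) and Cauchy–Schwarz, the instances of scale $d$ contribute regret at most $C(\zeta+A\sqrt{n_0})\sqrt{dT}$. We have

$$\zeta^2d=d^{1-2u},\qquad A^2n_0d\le d^{1-2qb}+Cd^{1+\theta u-(2q+1)b}\ln d.$$

All three exponents are negative. The sum over scales converges, so $V_T(\mathcal F,\ell)=O(\sqrt T)$.

**Step 5: The restriction.** At scale $d$, apply Lemma 2 with $\mu_0=\delta_0$, $y^*=1$, and $p$ defined by $p/(1-p)=(\beta/(1-\beta))^{q-1}$. Then $p\le\min\{\frac12,(2\beta)^{q-1}\}$. The best predictions under $\mu_0$ and $\mu_1$ are $0$ and $\beta$. By convexity of $(1-v)^q$,

$$e_0(v)=v^q,\qquad e_1(v)\ge\tfrac12\big(v^q-\beta^q-q\beta^{q-1}(v-\beta)\big).$$

After the substitution $v=\beta x$, these two expressions become $\beta^q$ times fixed nonnegative continuous functions of $x\ge0$. Those functions have no common zero and tend to infinity. Hence $e_0+e_1\ge c\beta^q$, and

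$$V_T(\mathcal F_1,\ell_1)\ge c\min\{Td^{-qb},\ d^{1-b}\}.$$

Choosing $d\asymp T^{1/(1+b(q-1))}$ gives the exponent $(1-b)/(1+b(q-1))$. As $u\downarrow\frac12$ and $b\downarrow(2+\theta)/(4q+2)$, this exponent tends to $a^*$. It therefore exceeds $a'$ for a suitable choice of $u$ and $b$. ∎
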